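\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\mX}{\bm{X}}\newcommand{\mY}{\bm{Y}}\newcommand{\mI}{\bm{I}}
\newcommand{\mP}{\bm{P}}\newcommand{\mQ}{\bm{Q}}\newcommand{\mG}{\bm{G}}
\newcommand{\mH}{\bm{H}}\newcommand{\mU}{\bm{U}}\newcommand{\mZ}{\bm{Z}}
\newcommand{\mS}{\bm{S}}\newcommand{\mN}{\bm{N}}\newcommand{\mV}{\bm{V}}
\newcommand{\mTheta}{\bm{\Theta}}\newcommand{\mSigma}{\bm{\Sigma}}
\newcommand{\mOmega}{\bm{\Omega}}\newcommand{\mGamma}{\bm{\Gamma}}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\title{When Can a Mixture of $g$-Priors Be Consistent in Possibly
High-Dimensional Multivariate Linear Regression Models?}
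\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The mixture prior information criterion of Kono and Kubokawa selects variables consistently with few or many responses, but its prior has an atom at the maximum likelihood estimate.
We ask whether a mixture prior fixed before the data are seen can do the same.
With $n$ observations, $p$ responses, $k$ candidate variables, and noncentralities of order at least $L$, we prove that a consistent mixture of $g$-priors exists if and only if $(n-kp)_+\log(1+L/n)/\sqrt p\to\infty$.
In particular, none exists when $kp\ge n$, however strong the signals are.
For bounded coefficients, the noncentrality needed by the best mixture jumps from $n^{1/2}$ to $n^{3/2}$ as $p/n$ passes $1/k$.
In orthogonal designs, a separate scale for each variable postpones this jump for posterior consistency at most to $1/(k-1)$.
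A matrix-valued scale removes it.
\end{abstract}

\section{Introduction}

Which information criterion finds the true variables of a multivariate regression depends on the number of responses.
The BIC is consistent in the large-sample (LS) framework.
Yanagihara, Wakaki and Fujikoshi (2015) showed that it can fail in the high-dimensional (HD) framework, where criteria of the AIC type can succeed.
Kono and Kubokawa (2022) covered both cases with their mixture prior information criterion (MPIC).
They mix a smooth prior with a point mass, move the point mass to the maximum likelihood estimate, and correct the resulting bias.
Under their assumptions the smooth component is asymptotically negligible (their Lemma 2.1), so the consistency comes from the data-dependent atom, its weight, and the correction.
This raises the question that we study: can the marginal likelihood of a mixture prior that does not depend on the data be consistent in both frameworks?

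To state the problem, let $\mY$ be an $n\times p$ response matrix and $\mX$ a nonrandom $n\times k$ matrix of rank $k$, where $k\ge2$ is fixed.
Every subset $j$ of $\omega=\{1,\dots,k\}$, including the empty set, defines a candidate model
\[
 \mY\sim N_{n\times p}(\mX_j\mTheta_j,\mSigma\otimes\mI_n).
\]
Here $\mX_j$ consists of the $k_j$ columns indexed by $j$, and $\mSigma$ is unknown.
We write $\mP_j$ for the projection onto the column space of $\mX_j$ and put $\hat\mSigma_j=\mY^\top(\mI-\mP_j)\mY/n$.
The true model is $j_*$, with mean $\mX_*\mTheta_*$ and covariance matrix $\mSigma_*$.
All limits are taken as
\begin{equation}\label{frame}
 n\to\infty,\qquad c=p/n\to c_0\in[0,1),
\end{equation}
which includes the LS and HD frameworks.

The standard data-independent priors for variable selection are mixtures of the $g$-priors of Zellner (1986); see Liang et al.\ (2008), Maruyama and George (2011), and Bayarri et al.\ (2012).
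Consistency of such Bayes factors in growing dimension has been studied by Moreno, Gir\'on and Casella (2010) and Wang and Maruyama (2016), among others, for one response and many regressors.
Also for one response, Som, Hans and MacEachern (2014) found that several popular mixtures let a very large coefficient hide the others.
They called this the conditional Lindley paradox and avoided it by using several scales.
For many responses, Bai, Fujikoshi and Hu (2018) and Bai et al.\ (2023) analysed the AIC, the BIC, $C_p$, and kick-one-out rules.
These results concern specified priors or criteria.
To our knowledge, none of them determines what is possible over all mixing distributions when $p$ grows.

We give a necessary and sufficient condition for the existence of a consistent mixture of $g$-priors.
The mixing distribution may depend in any way on $n$, $p$, $\mX$, and the model.
When $c_0<1/k$, a suitable spike-and-slab mixture detects signals as weak as any procedure can.
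When $kp\ge n$, every mixture is inconsistent under the signal assumption that makes the MPIC consistent.
The constant $1/k$ is already implicit in the condition of Yanagihara et al.\ (2015) for the BIC, where it comes from the penalty $p\log n$.
Our results show that no choice of the distribution of $g$ removes it.

Section \ref{sec:crit} defines the criteria and constructs two priors.
Section \ref{sec:cons} states the results, Section \ref{sec:disc} interprets them, and Section \ref{sec:conc} lists what remains open.
The proofs are in the appendix.

\section{Criteria from Data-Independent Mixture Priors}\label{sec:crit}
\subsection{Derivation}

Let the columns of $\mU_j$ be an orthonormal basis of the column space of $\mX_j$.
Under model $j$, consider the prior
\begin{equation}\label{prior}
 \mU_j^\top\mX_j\mTheta_j\mid\mSigma,\mG\sim N_{k_j\times p}(\bm O,\mSigma\otimes\mG),\qquad \mG\sim\pi_j,
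\end{equation}
with the invariant measure $|\mSigma|^{-(p+1)/2}d\mSigma$ on $\mSigma$.
Here $\pi_j$ is a probability distribution on positive semidefinite $k_j\times k_j$ matrices that does not depend on $\mY$.
We distinguish three classes.
\begin{itemize}
\item In a \emph{$g$-mixture}, $\mG=g\mI$ with $g\ge0$.
\item In a \emph{diagonal mixture}, $\mX^\top\mX=n\mI$, $\mU_j=\mX_j/\sqrt n$, and $\mG$ is diagonal.
This class contains block $g$-priors and global-local priors on the coefficients, such as those of Bai and Ghosh (2018).
\item In a \emph{matrix mixture}, $\mG$ is unrestricted.
\end{itemize}
For $\mX^\top\mX=n\mI$, the prior of Kono and Kubokawa with a normal slab and the atom fixed at zero is the $g$-mixture supported on $\{0,n\}$.

Let $\mH$ be the projection onto the column space of $\mY$, and define
\[
 \mQ_j=\mU_j^\top(\mI-\mH)\mU_j,\qquad\text{so that}\qquad |\mQ_j|=|\hat\mSigma_j|/|\hat\mSigma_\emptyset|.
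\]
Given $(\mSigma,\mG)$, we have $\mY\sim N_{n\times p}(\bm O,\mSigma\otimes\mV)$ with $\mV=\mI+\mU_j\mG\mU_j^\top$.
Integrating out $\mSigma$ and $\mG$ gives the Bayes factor of model $j$ against the empty model:
\begin{equation}\label{bf}
 B_j=\int\beta_j(\mG)\,\pi_j(d\mG),\qquad
 \beta_j(\mG)=|\mV|^{-p/2}\left(\frac{|\mY^\top\mV^{-1}\mY|}{|\mY^\top\mY|}\right)^{-n/2}
 =\frac{|\mI+\mG|^{(n-p)/2}}{|\mI+\mG\mQ_j|^{n/2}}.
\end{equation}
We select the model that minimizes $-2\log B_j$.

The function $\beta_j(\mG)$ is the density of the column space of $\mY$ with respect to the uniform distribution (Chikuse, 1990).
Hence $B_j$ is a predictive density for that column space with no estimated parameter.
The criterion is therefore exactly unbiased for the corresponding Kullback--Leibler risk, up to a factor of two and a term common to all models.
Unbiasedness of this kind is what Kono and Kubokawa ask of an information criterion.

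\subsection{Examples}

Our first example is a $g$-mixture.
For $\tau\ge1$ and large $n$, put
\begin{equation}\label{h}
 \bar q=1-c-\tau\sqrt p/n,\qquad h(g)=(1+g)^{(n-p)/2}(1+g\bar q)^{-n/2}.
\end{equation}
The function $h$ increases from $h(0)=1$ and then decreases to zero.
Let $g_0>0$ be the root of $h(g_0)=1$, and let $\pi$ be the probability distribution on $[g_0,\infty)$ with density proportional to $g^{-5/4}$.
We take
\begin{equation}\label{ss}
 \pi_j(dg)=w_j\,\delta_{g_0}(dg)+h(g)^{k-k_j}\pi(dg),\qquad w_j=1-\int h^{k-k_j}\,d\pi .
\end{equation}
This is a spike-and-slab prior with a normal spike, as in George and McCulloch (1993).
The factor $h^{k-k_j}$ treats each excluded variable as if it had fitted slightly better than noise.
The weight $w_j$ is then determined by normalization.

Our second example is a matrix mixture.
For $k\le b\le n-p-k$, let
\begin{equation}\label{mb}
 \pi_j(d\mG)\propto|\mG|^{(b-k_j-1)/2}|\mI+\mG|^{-(n-p)/2}d\mG .
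\end{equation}
The powers of $|\mI+\mG|$ cancel in (\ref{bf}).
The substitution $\mG\mapsto\mQ_j^{-1/2}\mG\mQ_j^{-1/2}$ and the matrix beta integral give
\begin{equation}\label{closed}
 -2\log B_j=b\log|\mQ_j|+2\sum_{i=0}^{k_j-1}\kappa_i(b),\qquad
 \kappa_i(t)=\log\frac{\Gamma(\frac{n-p-i-t}2)\,\Gamma(\frac{n-i}2)}{\Gamma(\frac{n-p-i}2)\,\Gamma(\frac{n-i-t}2)} .
\end{equation}
The cancellation is the matrix form of a device of Maruyama and George (2011).
Matrix beta hyperpriors are also familiar from shrinkage estimation (Tsukuma, 2008).
The criterion (\ref{closed}) itself is not new.
It equals the fractional Bayes factor of O'Hagan (1995) with training size $n-b$, as computed by Consonni and La Rocca (2015, equation (21) with $a_D=0$).
We use it to show what matrix mixtures can achieve under (\ref{frame}).

\section{Consistency}\label{sec:cons}

The noncentrality matrix of model $j$ is
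\[
 \mOmega_j=\mSigma_*^{-1/2}\mTheta_*^\top\mX_*^\top(\mI-\mP_j)\mX_*\mTheta_*\mSigma_*^{-1/2},
\]
and $\|\mOmega_j\|$ denotes its largest eigenvalue.
The following assumption is in force throughout.
Only the necessity proofs use it.

\begin{assumption}\label{design}
The eigenvalues of $\mX^\top\mX/n$ are bounded away from zero and infinity.
\end{assumption}

\begin{definition}
Let $L=L_n$ and $M=M_n$ satisfy $0<L<\infty$ and $L\le M\le\infty$.
A sequence of true parameters with a fixed $j_*$ belongs to $\mathcal C(L,M)$ if
\[
 \liminf\|\mOmega_j\|/L>0\quad\text{for all }j\not\supset j_*,\qquad \|\mOmega_\emptyset\|=O(M).
\]
A sequence of priors is \emph{consistent} on $\mathcal C(L,M)$ if $\pr(B_{j_*}>B_j\text{ for all }j\ne j_*)\to1$ for every member of this class.
It is \emph{posterior consistent} if $B_j/B_{j_*}\to0$ in probability for every member and every $j\ne j_*$.
\end{definition}

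Posterior consistency implies consistency.
Kono and Kubokawa assume that, for $j\not\supset j_*$, $\mOmega_j$ has constant rank and its nonzero eigenvalues are of order at least $np$.
They impose no upper bound, so their class is contained in $\mathcal C(np,\infty)$.
All our counterexamples have rank one.
Thus the results below for $L=np$ and $M=\infty$ hold for their class as well.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] Some $g$-mixture is consistent on $\mathcal C(L,\infty)$.
\item[(b)] The $g$-mixture (\ref{ss}), with $\tau\to\infty$ slowly enough, is posterior consistent on $\mathcal C(L,\infty)$.
\item[(c)] $(n-kp)_+\log(1+L/n)/\sqrt p\to\infty$, where $x_+=\max(x,0)$.
\end{enumerate}
Condition (c) remains necessary if the $B_j$ are multiplied by arbitrary prior probabilities of the models.
\end{theorem}

In the setting of Kono and Kubokawa, a consistent $g$-mixture therefore exists exactly when
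\[
 (n-kp)_+\log(1+p)/\sqrt p\to\infty .
\]

Theorem \ref{thm:main} allows arbitrarily large coefficients.
The transition persists without them.
If the entries of $\mTheta_*\mSigma_*^{-1/2}$ are bounded, then $\|\mOmega_\emptyset\|=O(np)$, and the next theorem applies.

\begin{theorem}\label{thm:bounded}
Let $M=O(np)$ and $c_0\ne1/k$.
Some $g$-mixture is consistent on $\mathcal C(L,M)$ if and only if
\begin{align}
 &L/\sqrt p\to\infty &&\text{when }c_0<1/k,\label{low}\\
 &L/\{\sqrt p\,(1+M/n)\}\to\infty &&\text{when }c_0>1/k.\label{high}
\end{align}
In that case (\ref{ss}), with $\tau\to\infty$ slowly enough, is posterior consistent.
\end{theorem}

One might hope to avoid the loss in (\ref{high}) by giving each variable its own scale.
This fails as soon as $c_0>1/(k-1)$.

\begin{theorem}\label{thm:diag}
Let $\mX^\top\mX=n\mI$ and $c_0>1/(k-1)$.
No diagonal mixture is posterior consistent on $\mathcal C(L,\infty)$, whatever $L$ is.
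For $M=O(np)$, some diagonal mixture is posterior consistent on $\mathcal C(L,M)$ if and only if (\ref{high}) holds.
\end{theorem}

Matrix mixtures have no such transition.

\begin{theorem}\label{thm:matrix}
Let $c_0\in[0,1)$.
The prior (\ref{mb}) is posterior consistent on $\mathcal C(L,\infty)$ if
\begin{equation}\label{bcond}
 \frac{pb^2}{n(n-p-b)}\to\infty\qquad\text{and}\qquad\frac{L}{p\log\{n/(n-b)\}}\to\infty .
\end{equation}
Such a $b$ exists whenever $L/\sqrt p\to\infty$.
If $L/\sqrt p\not\to\infty$, no selection procedure is consistent, even on $\mathcal C(L,L)$.
\end{theorem}

The last assertion is the classical detection bound for a normal mean vector (Ingster and Suslina, 2003).

\section{Discussion}\label{sec:disc}

We first explain informally why $n-kp$ appears.
Suppose that the signal is strong and has rank one.
Then $\mQ_\omega$ has one small eigenvalue $q_1$, the others are near $1-c$, and $\beta_\omega(g\mI)$ behaves like $g^{(n-kp)/2}$ for $1\ll g\ll1/q_1$.
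Raising $g$ inflates all $kp$ coefficients, while the fit improves in only one direction.
If $kp>n$, the marginal likelihood prefers to keep $g$ bounded and to attribute the signal to $\mSigma$.
It then hardly depends on $q_1$.
But a weak variable that acts on the responses in the same direction as the strong ones shows up mainly through $q_1$, so it is missed.
A matrix scale can inflate one direction alone, which replaces $n-kp$ with $n-p$.

The loss is large.
Take $c_0>0$, $\mSigma_*=\mI$, and bounded coefficients, and measure a variable by the root mean square of its $p$ coefficients.
By Theorem \ref{thm:bounded}, the best $g$-mixture detects every variable of size $\gg n^{-3/4}$ when $c_0<1/k$.
When $c_0>1/k$, it needs size $\gg n^{-1/4}$.
The second regime is not unusual: the asset pricing example of Kono and Kubokawa has $n=72$, $p=32$, and eight selectable variables.
The same theorem also limits the damage.
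If $M=O(np)$ and $L/\sqrt p\to\infty$, a consistent $g$-mixture still exists when $M/L=o(\sqrt n)$.

For practice, Theorem \ref{thm:matrix} supports the criterion (\ref{closed}) with $b=n-p-k$.
This choice has no tuning constant.
It satisfies (\ref{bcond}) whenever $L/\{p\log(n/p)\}\to\infty$, and in particular for $L=np$.
On the scale of $n\log|\hat\mSigma_j|$, its penalty per variable is $2n\kappa_i(b)/b$.
By Stirling's formula, this is $p\log n+O(1)$ for bounded $p$, and
\[
 n\left\{-\log(1-c_0)-\frac{c_0\log c_0}{1-c_0}\right\}+o(n)
\]
for $c_0>0$.
Thus a data-independent prior passes from the BIC to a penalty of the order of the AIC, which is the behavior the MPIC was designed to have.

\section{Concluding Remarks}\label{sec:conc}

An atom at the maximum likelihood estimate is not needed for consistency in both the LS and HD frameworks.
Mixing over a scalar $g$ suffices when $c_0<1/k$ and cannot suffice when $kp\ge n$, while mixing over a matrix suffices for every $c_0<1$.

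Several cases remain open.
Theorem \ref{thm:main} covers $c_0=1/k$, but Theorem \ref{thm:bounded} does not.
For diagonal mixtures, the range $1/k\le c_0\le1/(k-1)$ and nonorthogonal designs are not settled.
The rate of $\tau$ in (\ref{ss}) comes from a diagonal argument and depends on $L$ and $M$.
Finally, the results are asymptotic, and they assume normal errors, fixed $k$, and the invariant prior on $\mSigma$.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bai, R. and Ghosh, M. (2018). High-dimensional multivariate posterior consistency under global-local shrinkage priors. \emph{J. Multivariate Anal.} 167, 157--170.

Bai, Z., Choi, K. P., Fujikoshi, Y. and Hu, J. (2023). KOO approach for scalable variable selection problem in large-dimensional regression. arXiv:2303.17230.

Bai, Z., Fujikoshi, Y. and Hu, J. (2018). Strong consistency of the AIC, BIC, $C_p$ and KOO methods in high-dimensional multivariate linear regression. arXiv:1810.12609.

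Bayarri, M. J., Berger, J. O., Forte, A. and Garc\'ia-Donato, G. (2012). Criteria for Bayesian model choice with application to variable selection. \emph{Ann. Statist.} 40, 1550--1577.

Chikuse, Y. (1990). The matrix angular central Gaussian distribution. \emph{J. Multivariate Anal.} 33, 265--274.

Consonni, G. and La Rocca, L. (2015). Objective Bayes covariate-adjusted sparse graphical model selection. arXiv:1510.02245.

George, E. I. and McCulloch, R. E. (1993). Variable selection via Gibbs sampling. \emph{J. Amer. Statist. Assoc.} 88, 881--889.

Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

Kono, H. and Kubokawa, T. (2022). Consistent Bayesian information criterion based on a mixture prior for possibly high-dimensional multivariate linear regression models. arXiv:2208.09157.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. \emph{J. Amer. Statist. Assoc.} 103, 410--423.

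Maruyama, Y. and George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior. \emph{Ann. Statist.} 39, 2740--2765.

Moreno, E., Gir\'on, F. J. and Casella, G. (2010). Consistency of objective Bayes factors as the model dimension grows. \emph{Ann. Statist.} 38, 1937--1952.

Muirhead, R. J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

O'Hagan, A. (1995). Fractional Bayes factors for model comparison. \emph{J. Roy. Statist. Soc. B} 57, 99--138.

Som, A., Hans, C. M. and MacEachern, S. N. (2014). Block hyper-$g$ priors in Bayesian regression. arXiv:1406.6419.

Tsukuma, H. (2008). Admissibility and minimaxity of Bayes estimators for a normal mean matrix. \emph{J. Multivariate Anal.} 99, 2251--2264.

Wang, M. and Maruyama, Y. (2016). Consistency of Bayes factor for nonnested model selection when the model dimension grows. \emph{Bernoulli} 22, 2080--2100.

Yanagihara, H., Wakaki, H. and Fujikoshi, Y. (2015). A consistency property of the AIC for multivariate linear models when the dimension and the sample size are large. \emph{Electron. J. Stat.} 9, 869--897.

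Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In \emph{Bayesian Inference and Decision Techniques}, 233--243. North-Holland.
\par}

\appendix
\section{Proofs}

We write $\Delta=(n-kp)_+$ and $s=g/(1+g)$.
The symbol $\succeq$ is the positive semidefinite order, and w.h.p.\ means with probability tending to one.
The letters $C$ and $\epsilon$ denote positive constants that may change from line to line.
For $g$-mixtures and for (\ref{mb}), $B_j$ does not depend on the basis $\mU_j$, so we choose bases freely.

\subsection{Preliminaries}

Let $j'=j\cup\{l\}$ with $l\notin j$, and write
\[
 \mU_{j'}=(\mU_j,\bm u),\qquad
 \mQ_{j'}=\begin{pmatrix}\mQ_j&\bm v\\ \bm v^\top&q^+\end{pmatrix},\qquad
 \Lambda=\frac{|\mQ_{j'}|}{|\mQ_j|}=q^+-\bm v^\top\mQ_j^{-1}\bm v .
\]
For $\mG=\diag(\mG',g)$, the Schur complement formula gives
\begin{equation}\label{step}
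 |\mI+\mG\mQ_{j'}|=|\mI+\mG'\mQ_j|\{1+g\,q(\mG')\},\qquad
 q(\mG')=q^+-\bm v^\top(\mG'^{-1}+\mQ_j)^{-1}\bm v\in[\Lambda,q^+].
\end{equation}
Singular $\mG'$ is handled by continuity.
If $j\supset j_*$, then $\Lambda=|\hat\mSigma_{j'}|/|\hat\mSigma_j|$ is Wilks' statistic under its null hypothesis.
It is independent of $(\mU_j^\top\mY,\hat\mSigma_j)$, and so
\begin{equation}\label{wilks}
 \Lambda\sim\text{Beta}\Big(\frac{n-p-k_j}2,\frac p2\Big),\quad\text{independently of }\mQ_j .
\end{equation}

\begin{lemma}\label{lem:Q}
Uniformly in the true parameters, the following hold w.h.p.\ for every $j\ne\omega$, where $d=k-k_j$:
\begin{align}
 \|\mQ_\omega\|&\le1-c+O_p(\sqrt p/n),\label{Qnorm}\\
 \log(|\mQ_j|/|\mQ_\omega|)&\ge-d\log(1-c)+\log(1+\epsilon\|\mOmega_j\|/n)-O_p(\sqrt p/n),\label{Qdet}\\
 \tr\mQ_\omega-\tr\mQ_j&\le d(1-c)-\epsilon\|\mOmega_j\|/(n+\|\mOmega_\emptyset\|)+O_p(\sqrt p/n).\label{Qtr}
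\end{align}
\end{lemma}

\begin{proof}
By invariance, take $\mSigma_*=\mI$.
Put $\mZ=\mU_\omega^\top\mY$, $\mGamma=E\mZ$, and $\mS=n\hat\mSigma_\omega\sim W_p(n-k,\mI)$.
Then $\mZ$ and $\mS$ are independent, and $\mQ_\omega^{-1}=\mI+\mZ\mS^{-1}\mZ^\top$.
If $p\ge k$, then given $\mZ$ we have $(\mZ\mS^{-1}\mZ^\top)^{-1}\sim W_k(n-p,(\mZ\mZ^\top)^{-1})$ (Muirhead, 1982, Theorem 3.2.11).
If $p<k$, then $\mS/n=\mI+O_p(n^{-1/2})$.
In both cases,
\[
 \mZ\mS^{-1}\mZ^\top\succeq\{1-O_p(n^{-1/2})\}\,\mZ\mZ^\top/(n-p).
\]
Rotate the responses so that $\mGamma$ vanishes outside its first $\min(k,p)$ columns.
On these columns use $(\bm A+\bm E)(\bm A+\bm E)^\top\succeq\frac12\bm A\bm A^\top-\bm E\bm E^\top$, and on the others use Chebyshev's inequality.
This gives $\mZ\mZ^\top\succeq\frac12\mGamma\mGamma^\top+\{p-O_p(\sqrt p)\}\mI$.
Hence, w.h.p.,
\[
 \mQ_\omega^{-1}\succeq a\mI+\frac{\mGamma\mGamma^\top}{3n},\qquad
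 \mQ_\omega\preceq\frac1a\mI-\frac{\mGamma\mGamma^\top}{a(3na+\|\mOmega_\emptyset\|)},\qquad
 a=\frac1{1-c}+O_p\Big(\frac{\sqrt p}n\Big),
\]
where the second inequality follows by inverting the first.
This proves (\ref{Qnorm}).

Let the first $k_j$ columns of $\mU_\omega$ be $\mU_j$.
The lower right $d\times d$ block of $\mGamma\mGamma^\top$ has norm $\|\mOmega_j\|$.
The same block of $\mQ_\omega^{-1}$ has determinant $|\mQ_j|/|\mQ_\omega|$, and that of $\mQ_\omega$ has trace $\tr\mQ_\omega-\tr\mQ_j$.
This gives (\ref{Qdet}) and (\ref{Qtr}).
\end{proof}

\subsection{Proof of sufficiency in Theorems \ref{thm:main}, \ref{thm:bounded} and \ref{thm:diag}}

We use the prior (\ref{ss}) and keep $\tau\ge1$ fixed until the last paragraph of this subsection.
For $q\in(0,1]$,
\begin{equation}\label{deriv}
 \frac{\partial}{\partial g}\log\frac{(1+g)^{(n-p)/2}}{(1+gq)^{n/2}}=\frac n2\cdot\frac{1-c-q-cqg}{(1+g)(1+gq)} .
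\end{equation}
Therefore
\[
 2\log h(\gamma/\sqrt p)=\int_0^\gamma\frac{\tau-\bar qy}{(1+y/\sqrt p)(1+\bar qy/\sqrt p)}\,dy .
\]
The denominator lies between $1$ and $(1+y)^2$, and $\bar q\to1-c_0>0$.
So the positive part of the integral is bounded, and the negative part diverges as $\gamma\to\infty$, uniformly in large $n$.
It follows that
\begin{equation}\label{g0}
 \tau\le\sqrt p\,g_0\le C_\tau,\qquad\text{and}\qquad s\ge1/(2\sqrt p)\ \text{ for }g\ge g_0 .
\end{equation}

For $\bm q\in(0,1]^k$, define
\[
 \phi(g;\bm q)=(1+g)^{k(n-p)/2}\prod_{i=1}^k(1+gq_i)^{-n/2},\qquad A(\bm q)=\int\phi(g;\bm q)\,\pi(dg).
\]
Let $\bm q^j$ list the eigenvalues of $\mQ_j$ in increasing order, followed by $k-k_j$ copies of $\bar q$.
Since $h(g_0)=1$,
\begin{equation}\label{BA}
 B_j=A(\bm q^j)+w_j\,\phi(g_0;\bm q^j).
\end{equation}
Write $\langle\cdot\rangle$ for the mean under the probability measure $\phi(g;\bm q)\pi(dg)/A(\bm q)$, and put $r_i=gq_i/(1+gq_i)$.
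The ratio $r_i/s=q_i/\{1-s(1-q_i)\}$ is convex and increasing in $s\in[0,1]$, from $q_i$ to $1$.
Thus
\begin{equation}\label{ri}
 -\frac{\partial\log A}{\partial\log q_i}=\frac n2\langle r_i\rangle,\qquad q_is\le r_i\le s,\qquad r_i\le q_is+s^2 .
\end{equation}
The next lemma shows that $A$ remains sensitive to an eigenvalue however small that eigenvalue is.

\begin{lemma}\label{lem:slope}
For large $n$, if $\max_iq_i\le(1-c)\{1+1/(4k)\}$, then for every $i$,
\[
 \frac n2\langle r_i\rangle\ge\frac{1-c}{32k}\,\Delta\,\langle s\rangle .
\]
\end{lemma}

\begin{proof}
Since $\Delta$ is an integer, we may assume $\Delta\ge1$.
If all $q_i\ge(1-c)/2$, the claim follows from $r_i\ge q_is$.
Suppose instead that some $q_i<(1-c)/2$, so that $k(1-c)-\sum_iq_i\ge(1-c)/4$.

Put $T=k(1-c)s-\sum_ir_i$.
Then $g\,\partial_g\log\phi=nT/2$.
Integrate $g^{-1/4}\partial_g\phi$ and $sg^{-1/4}\partial_g\phi$ by parts over $[g_0,\infty)$.
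The boundary terms vanish at infinity and are negative at $g_0$.
Using $g\,ds/dg=s(1-s)$, we obtain
\[
 \frac n2\langle T\rangle\le\frac14,\qquad
 \frac n2\langle sT\rangle\le\Big\langle\frac s4-s(1-s)\Big\rangle\le\frac14\langle s^2\rangle .
\]
By (\ref{ri}), $T\ge(1-c)s/4-ks^2$.
The first inequality and (\ref{g0}) then give $\langle s^2\rangle\ge(1-c)\langle s\rangle/(8k)$ for large $n$.
Bounding all terms of $\sum_lr_l$ except the $i$th by $s$ gives $T\ge\Delta s/n-r_i$.
The second inequality then yields
\[
 \frac n2\langle r_i\rangle\ge\frac n2\langle sr_i\rangle\ge\Big(\frac\Delta2-\frac14\Big)\langle s^2\rangle\ge\frac\Delta4\langle s^2\rangle .\qedhere
\]
\end{proof}

\emph{Overspecified models.}
Let $j\supset j_*$ and $j'=j\cup\{l\}$.
By (\ref{wilks}), $1-\Lambda$ has mean $p/(n-k_j)$ and variance at most $2p/(n-k_j)^2$.
So $\Lambda\ge\bar q+\tau\sqrt p/(2n)$, except with probability at most $\{8+o(1)\}/\tau^2$.
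On this event, (\ref{step}) and (\ref{g0}) give, for all $g\ge g_0$,
\[
 \frac{\phi(g;\bm q^{j'})}{\phi(g;\bm q^j)}\le\Big(\frac{1+g\bar q}{1+g\Lambda}\Big)^{n/2}\le e^{-\tau\sqrt p\,s/4}\le e^{-\tau/8}.
\]
Also $w_{j'}\le w_j$, because $h\le1$ on $[g_0,\infty)$.
Hence $B_{j'}\le e^{-\tau/8}B_j$ by (\ref{BA}).
Taking a union over the pairs $(j,l)$,
\begin{equation}\label{over}
 \pr\big(B_j\le e^{-\tau/8}B_{j_*}\text{ for all }j\supsetneq j_*\big)\ge1-k2^{k+3}/\tau^2-o(1).
\end{equation}

\emph{Underspecified models.}
Let $j\not\supset j_*$, $\|\mOmega_j\|\ge L$, and $\|\mOmega_\emptyset\|\le M$.
All bounds below are uniform over such parameters.
By (\ref{Qnorm}), every coordinate of $\bm q^j$ and $\bm q^\omega$ is at most $1-c+O_p(\sqrt p/n)$.
By (\ref{deriv}) and (\ref{g0}), $\partial_g\log\phi(g;\bm q^j)\ge-O_p(\sqrt p)$ on $[g_0,2g_0]$.
This interval has length $O(p^{-1/2})$ and $\pi$-measure $1-2^{-1/4}$.
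Therefore $\phi(g_0;\bm q^j)=O_p(1)A(\bm q^j)$, and
\begin{equation}\label{ratio}
 B_j/B_\omega=O_p(1)\,A(\bm q^j)/A(\bm q^\omega).
\end{equation}
Cauchy's interlacing theorem gives $q_i^\omega\le q_i^j$ for $i\le k_j$.
For $i>k_j$, we have $q_i^j=\bar q$ and $q_i^\omega\le\bar q+O_p(\sqrt p/n)$.

Assume condition (c) of Theorem \ref{thm:main}.
The numbers $y_i=\log(q_i^j/q_i^\omega)$ satisfy $y_i\ge-O_p(\sqrt p/n)$.
By (\ref{Qdet}), $\sum_iy_i\ge\epsilon\log(1+L/n)-O_p(\sqrt p/n)$.
Move from $\bm q^j$ to $\bm q^\omega$ in unit time along a straight line in the coordinates $\log q_i$.
Apply Lemma \ref{lem:slope} to the coordinates with $y_i\ge0$, and $r_i\le s$ to the others.
W.h.p., the derivative of $\log A$ along the whole path is at least
\[
 \langle s\rangle\{\epsilon\Delta\log(1+L/n)-O_p(\sqrt p)\}.
\]
By (c) and (\ref{g0}), this tends to infinity in probability, uniformly along the path.

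Assume instead (\ref{high}), and move along a straight line in the coordinates $q_i$.
By (\ref{ri}), $-\partial\log A/\partial q_i$ lies between $n\langle s\rangle/2$ and $n\langle s\rangle/(2q_i)$.
A coordinate that increases stays above $\bar q$ and moves by $O_p(\sqrt p/n)$.
By (\ref{Qtr}), $\sum_i(q_i^j-q_i^\omega)\ge\epsilon L/(n+M)-O_p(\sqrt p/n)$.
So the derivative of $\log A$ is at least
\[
 \langle s\rangle\{\epsilon nL/(n+M)-O_p(\sqrt p)\},
\]
which again tends to infinity.
In both cases, (\ref{ratio}) gives $B_j/B_\omega\to0$ in probability.

\emph{Conclusion.}
Choose $\eta_n\to\infty$ so slowly that the assumed condition, (c) or (\ref{high}), still holds for $L/\eta_n$ and $\eta_nM$.
Every member of $\mathcal C(L,M)$ eventually obeys these two bounds.
On the event in (\ref{over}), $B_\omega\le B_{j_*}$.
Hence, for each fixed $\tau$ and uniformly under the two bounds,
\[
 \pr\Big(\max_{j\ne j_*}B_j/B_{j_*}>e^{-\tau/8}\Big)\le k2^{k+3}/\tau^2+o(1).
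\]
A diagonal argument gives posterior consistency when $\tau\to\infty$ slowly enough.
If $c_0<1/k$, then (\ref{low}) implies (c).
If $\mX^\top\mX=n\mI$, a $g$-mixture is a diagonal mixture.
This proves sufficiency in all three theorems. \qed

\subsection{Proof of necessity in Theorems \ref{thm:main}--\ref{thm:matrix}}

If the stated condition fails, the quantity in it is bounded along a subsequence, and we work along that subsequence.
We take $\mSigma_*=\mI$ throughout.

\emph{Step 1: the case $L=O(\sqrt p)$.}
Let $j_*=\{1\}$, and let $E(\mU_{\{1\}}^\top\mY)$ have independent entries $\pm\sqrt{L/p}$ with equal probabilities.
The likelihood ratio of this mixture to the empty model has second moment $\cosh(L/p)^p\le e^{L^2/(2p)}=O(1)$.
So a procedure that selects $\emptyset$ w.h.p.\ when $j_*=\emptyset$ also does so under the mixture.
By Assumption \ref{design}, every choice of signs gives a member of $\mathcal C(L,L)$.
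Thus no procedure is consistent.

This proves the last assertion of Theorem \ref{thm:matrix}.
It also proves necessity when $c_0<1/k$, and along any subsequence on which $M\le n$.
From now on $c_0\ge1/k$ and $M>n$.

\emph{Step 2: two distributions.}
Let $j_0=\{1,\dots,k-1\}$, and abbreviate the subscript $j_0$ to $0$.
Choose $\mU_0$ so that $\mU_0\bm1$ is a positive multiple of $\mX_0\bm1$, and put $\mU_\omega=(\mU_0,\bm u)$.
For diagonal mixtures, $\mU_\omega=\mX/\sqrt n$ has this form.
Let $\bm\xi$ be uniform on a small fixed ball around $\bm1\in\mathbb R^{k-1}$.
The first column $\bm y$ of $\mY$ has mean
\[
 \rho\sqrt{n+\lambda}\;\mU_0\bm\xi+\sqrt\lambda\,\bm u,
\]
and the other columns have mean zero.
Write $\pr_0$ for the resulting distribution with $\lambda=0$, and $\pr_1$ for that with $\lambda=L$.
The nonrandom $\rho=\rho_n$ will satisfy
\begin{equation}\label{rho}
 \rho^2\ge\tfrac12,\qquad L=O(n\rho^2),\qquad L+1=O\big(\rho^2(n+L)/\sqrt n\big).
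\end{equation}

By Assumption \ref{design}, the coefficients of $\mU_0\bm\xi$ on the columns of $\mX_0$ are all of exact order $n^{-1/2}$ if the ball is small.
The coefficients of $\bm u$ are $O(n^{-1/2})$.
By (\ref{rho}), the true model is therefore $j_0$ under $\pr_0$ and $\omega$ under $\pr_1$.
In both cases, uniformly in $\bm\xi$, we have $\|\mOmega_j\|\ge\epsilon L$ for $j\not\supset j_*$ and $\|\mOmega_\emptyset\|=O(\rho^2(n+L))$.
If $\rho^2(n+L)\le M$, consistency thus requires
\begin{equation}\label{need}
 \pr_0(B_0>B_\omega)\to1,\qquad\pr_1\{B_\omega>\max(B_0,1)\}\to1 .
\end{equation}

Put $\bm z=\mU_\omega^\top\bm y/\|\bm y\|=(\bm z_0^\top,z_k)^\top$ and $\mN=\mI-\bm z\bm z^\top$.
Given $\bm y$, the matrix $\mI-\mH$ is a uniformly distributed projection of rank $n-p$ in the orthogonal complement of $\bm y$.
The projections of the columns of $\mU_\omega$ onto that complement have Gram matrix $\mN$.
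Hence $\mN^{-1/2}\mQ_\omega\mN^{-1/2}$ is distributed as a $k\times k$ corner of the random projection, whose entries have variance $O(1/n)$.
Thus
\begin{equation}\label{sand}
 \mN^{-1/2}\mQ_\omega\mN^{-1/2}=(1-c)\mI+O_p(n^{-1/2}).
\end{equation}
For the same reason, the law of $\mQ_0$ given $\bm y$ depends only on $\bm z_0$.
We have
\begin{equation}\label{zeta}
 \bm z_0=\frac{\rho\bm\zeta}{\sqrt{1+\rho^2\|\bm\zeta\|^2}},\qquad
 \bm\zeta=\sqrt{\frac{n+\lambda}{W}}\,\bm\xi+\frac{\bm e}{\rho\sqrt W},
\end{equation}
where $\bm\xi$, $\bm e\sim N_{k-1}(\bm0,\mI)$, and $W=\|(\mI-\mP_0)\bm y\|^2\sim\chi^2_{n-k+1}(\lambda)$ are independent.
Since $W/(n+\lambda)=1+O_p(n^{-1/2})$, the affine map $\bm\xi\mapsto\bm\zeta$ tends to the identity in probability.
So the law of $\bm\zeta$ tends to that of $\bm\xi$ in total variation, under both distributions.
Consequently,
\begin{equation}\label{tv}
 \text{the total variation distance between the laws of $\mQ_0$ under $\pr_0$ and $\pr_1$ tends to zero.}
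\end{equation}
We now use the notation of (\ref{step}) with $j=j_0$ and $j'=\omega$.
By (\ref{rho}), $z_k^2=O_p(n^{-1/2})$.
Then (\ref{sand}) gives
\begin{equation}\label{qv}
 q^+=1-c+O_p(n^{-1/2}),\qquad\|\bm v\|^2=O_p(n^{-1/2}).
\end{equation}

\emph{Step 3: a reduction.}
For $\mG=\diag(\mG',g)$ and a constant $K>0$, define
\[
 \beta^\circ(\mG,q)=\beta_0(\mG')\frac{(1+g)^{(n-p)/2}}{(1+gq)^{n/2}},\qquad
 \Phi(q)=\int\beta^\circ(\mG,q)\,\pi_\omega(d\mG),\qquad
 \tilde q_K=1-c-\frac K{\sqrt n}.
\]
By (\ref{step}), $\beta_\omega(\mG)=\beta^\circ(\mG,q(\mG'))$.
The event $\mathcal E_K=\{\Phi(\tilde q_K)\ge B_0\}$ depends on the data only through $\mQ_0$.
We claim that the first half of (\ref{need}) fails if
\begin{equation}\label{goal}
 \liminf\pr_1(\mathcal E_K)>0\quad\text{for some }K .
\end{equation}

Indeed, $\liminf\pr_0(\mathcal E_K)>0$ by (\ref{tv}).
By (\ref{wilks}), under $\pr_0$ the statistic $\Lambda$ is independent of $\mQ_0$, and $\sqrt n(\Lambda-1+c)$ tends in law to $N(0,2c_0(1-c_0))$.
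So the $\pr_0$-probability of $\mathcal E_K\cap\{\Lambda\le\tilde q_{K+1}\}$ is bounded away from zero.
Next, $q^+-\Lambda=\|\bm\Pi\bm u\|^2$, where $\bm\Pi$ projects onto the column space of $(\mI-\mH)\mU_0$.
The distribution $\pr_0$ is invariant under rotations of $\mathbb R^n$ that fix $\mU_0$.
Averaging $\bm u$ over such rotations gives $E(q^+-\Lambda)\le(k-1)/(n-k+1)$.
Hence the $\pr_0$-probability of $\mathcal E_K\cap\{q^+\le\tilde q_K\}$ is also bounded away from zero.
On this event $q(\mG')\le\tilde q_K$ for all $\mG'$, so $B_\omega\ge\Phi(\tilde q_K)\ge B_0$.
This proves the claim.

It remains to derive (\ref{goal}) from consistency under $\pr_1$.
In Steps 4 and 5, all probabilities refer to $\pr_1$.

\emph{Step 4: Theorem \ref{thm:main}.}
Here $\mG=g\mI$, and $\Delta\ell=O(\sqrt n)$ for $\ell=\log(1+3L/n)$.
We will choose $\rho^2\ge\sqrt n+L$, which implies (\ref{rho}).
It suffices to show that, for large $K$,
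\begin{equation}\label{dom}
 \liminf\pr_1\{B_\omega\le\Phi(\tilde q_K)\}\ge1/2,
\end{equation}
because (\ref{dom}) and (\ref{need}) imply (\ref{goal}).
We compare the two integrals separately over $g\le1$ and $g>1$.

For $g\le1$, we have $q(g\mI)\ge q^+-\|\bm v\|^2$.
By (\ref{qv}), this exceeds $\tilde q_K$ with probability at least $3/4$ when $K$ is large.
On that event, $\beta_\omega(g\mI)\le\beta^\circ(g\mI,\tilde q_K)$ for all $g\le1$.

For the other range we may assume $\pi_\omega(g>1)>0$.
Define
\[
 F(x)=\log\int_{g>1}\frac{(1+g)^{k(n-p)/2}\;\pi_\omega(dg)}{\{1+g(1-c)e^{-x}\}^{n/2}\{1+g(1-c)\}^{(k-1)n/2}} .
\]
This function is increasing and $(n/2)$-Lipschitz.
For $x\ge0$ we have $1+g\le e^x(1+ge^{-x})$, so the integrand is at most
\[
 (1-c)^{-kn/2}(1+g)^{(n-kp)/2}(1+ge^{-x})^{-n/2}\le(1-c)^{-kn/2}e^{\Delta x/2}.
\]
For fixed $n$, the function $\bar F(t)=E\,F(t+\log\|\bm\xi\|^2)$ is therefore at most $\Delta t/2+O(1)$ as $t\to\infty$.
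So there is a $t\ge\log(\sqrt n+L)$ with $\bar F(t+\ell)-\bar F(t)\le\Delta\ell/2+1$; otherwise summing these increments would contradict the bound.
Set $\rho^2=e^t$ and $x=t+\log\|\bm\xi\|^2$.
By Markov's inequality,
\begin{equation}\label{flat}
 F(x+\ell)-F(x)=O_p(\sqrt n).
\end{equation}

By (\ref{zeta}), $-\log(1-\|\bm z_0\|^2)=x+O_p(n^{-1/2})$.
Moreover, w.h.p.,
\[
 \frac{1-\|\bm z_0\|^2}{1-\|\bm z\|^2}=1+\frac{(\bm u^\top\bm y)^2}{\|(\mI-\mP_\omega)\bm y\|^2}\le1+\frac{3L}n+O_p(n^{-1}).
\]
The eigenvalues of $\mN$ are $1-\|\bm z\|^2$ and ones.
Those of its upper left block are $1-\|\bm z_0\|^2$ and ones.
By (\ref{sand}), replacing $\mQ_\omega$ with $(1-c)\mN$ changes $|\mI+g\mQ_\omega|$ and $|\mI+g\mQ_0|$ by factors $1+O_p(n^{-1/2})$, uniformly in $g$.
Finally, $\beta^\circ(g\mI,\tilde q_K)\ge e^{K\sqrt n/4}\beta^\circ(g\mI,1-c)$ for $g>1$.
These facts give
\begin{align*}
 \log\int_{g>1}\beta_\omega(g\mI)\,d\pi_\omega&\le F(x+\ell)+O_p(\sqrt n),\\
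 \log\int_{g>1}\beta^\circ(g\mI,\tilde q_K)\,d\pi_\omega&\ge F(x)+K\sqrt n/4-O_p(\sqrt n),
\end{align*}
where the $O_p$ terms do not depend on $K$.
By (\ref{flat}), the second integral exceeds the first with probability at least $3/4$ when $K$ is large.
This proves (\ref{dom}).

Only the comparison of $B_\omega$ with $B_0$ was used, and $B_0$ entered only as a function of $\mQ_0$.
The argument is therefore unchanged under arbitrary prior probabilities of the models.

\emph{Step 5: Theorems \ref{thm:bounded} and \ref{thm:diag}.}
If $M=O(np)$, then $L=O(M/\sqrt n)$, and we take $\rho^2=M/(n+L)$.
Condition (\ref{rho}) holds because $M\ge\max(n,L)$ and $L^2=O(nM)$.
If $M=\infty$, we take $\rho^2=\sqrt n+L$.

Write $\mG=\diag(g_1,\dots,g_k)$, and let $l$ attain $\underline g=\min_{l<k}g_l$.
Put $k'=k$ for $g$-mixtures and $k'=k-1$ for diagonal mixtures.
Then $|\mI+\mG|\ge(1+\underline g)^{k'}$ and $c_0k'>1$.
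By (\ref{zeta}), w.h.p.\ $z_i^2\ge\epsilon$ for all $i<k$.
By (\ref{sand}), deleting the $l$th row and column of $\mQ_\omega$ then leaves a matrix $\succeq\epsilon\mI$, where we may take $\epsilon\le1$.
Hence $|\mI+\mG\mQ_\omega|\ge\epsilon^k|\mI+\mG|/(1+\underline g)$, and
\[
 \beta_\omega(\mG)\le\epsilon^{-kn/2}(1+\underline g)^{(n-k'p)/2}\le e^{-n}\qquad\text{if }\underline g>g^*,
\]
for a sufficiently large constant $g^*$.

If $\underline g\le g^*$, then for every $\bm a\in\mathbb R^{k-1}$,
\[
 \bm a^\top(\mG'^{-1}+\mQ_0)\bm a\ge a_l^2/g^*+\big(\sqrt\epsilon\,\|\bm a_{-l}\|-|a_l|\big)_+^2\ge\|\bm a\|^2/C,
\]
where $\bm a_{-l}$ omits the $l$th coordinate.
So $q(\mG')\ge q^+-C\|\bm v\|^2$ in this region.
Put $m=\pi_\omega(\underline g>g^*)$ and $\Psi(q)=\int_{\underline g\le g^*}\beta^\circ(\mG,q)\,d\pi_\omega\le\Phi(q)$.
By (\ref{qv}), for large $K$,
\begin{equation}\label{psi}
 B_\omega\le\Psi(\tilde q_K)+me^{-n}\quad\text{with probability at least }1/2 .
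\end{equation}
Posterior consistency gives $B_\omega\ge B_0+1$ w.h.p.
Together with (\ref{psi}), this implies (\ref{goal}) and proves Theorem \ref{thm:diag}.

In Theorem \ref{thm:bounded} only (\ref{need}) is available, so we must absorb the term $me^{-n}$.
Suppose that the inequality in (\ref{psi}) holds and $B_\omega>\max(B_0,1)$.
Write $\beta^\circ=\beta^\circ(g\mI,\tilde q_K)$ and $J=\int_{g\le g^*}g\beta^\circ\,d\pi_\omega$.
Since $\beta^\circ\le(1+g)^{kn/2}$, we have $\beta^\circ-1\le\beta^\circ\log\beta^\circ\le kng\beta^\circ/2$.
From $B_\omega>1$,
\[
 m/2\le\Psi(\tilde q_K)-(1-m)=\int_{g\le g^*}(\beta^\circ-1)\,d\pi_\omega\le knJ/2 .
\]
By Bernoulli's inequality, for large $n$,
\[
 \Psi(\tilde q_{K+1})-\Psi(\tilde q_K)\ge\frac{\sqrt n\,J}{2(1+g^*)}\ge\frac{m}{2k(1+g^*)\sqrt n}\ge me^{-n}.
\]
Therefore $\Phi(\tilde q_{K+1})\ge B_\omega>B_0$, and (\ref{goal}) holds with $K+1$ in place of $K$. \qed

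\subsection{Proof of sufficiency in Theorem \ref{thm:matrix}}

Put $\nu=n-p$ and $R=p\log\{n/(n-b)\}$.
By (\ref{wilks}), $\kappa_i$ is the cumulant generating function of $-\frac12\log\Lambda$ when $j\supset j_*$ and $k_j=i$.
Let $\psi$ be the digamma function.
For $0\le t\le b$ and $u=\nu-i-t\ge1$, we have $4\kappa_i''(t)=\psi'(u/2)-\psi'((u+p)/2)$, which increases with $t$.
For $x\ge1/2$, the series $-\psi''(x)=2\sum_{l\ge0}(x+l)^{-3}$ lies between $x^{-2}$ and $5x^{-2}$.
Hence
\begin{equation}\label{k2}
 \frac{p}{2u(u+p)}\le\kappa_i''(t)\le\frac{5p}{2u(u+p)} .
\end{equation}
Define
\[
 D_i=\kappa_i(b)-b\kappa_i'(0)=\int_0^b(b-t)\kappa_i''(t)\,dt .
\]
The lower bound in (\ref{k2}) is at least $p/(2\nu n)$ and at least $1/\{4(\nu-t)^2\}$.
So
\[
 4D_i\ge\max\Big\{\frac{pb^2}{\nu n},\ \log\frac\nu{\nu-b}-1\Big\}.
\]
The product of $pb^2/(\nu n)$ and $\nu/(\nu-b)$ diverges by (\ref{bcond}).
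Thus $D_i\to\infty$.
The upper bound in (\ref{k2}) and the inequality $(b-t)/u\le b/(\nu-i)$ give
\[
 D_i\le\frac{5pb}{2(\nu-i)}\log\frac{n-i}{n-i-b}\le\frac{CbR}n .
\]
In particular, $bR/n\to\infty$.
We also have $pb/n\le R\le p\log(n/p)\le n$.
Considering $b\ge\nu/2$ and $b<\nu/2$ separately, (\ref{bcond}) then shows that $\sqrt p=O(R)$.

Let $j\supset j_*$, $j'=j\cup\{l\}$, and $i=k_j$.
By (\ref{closed}), $\log(B_{j'}/B_j)$ has mean $-D_i$ and variance $b^2\kappa_i''(0)\le2D_i$.
It therefore tends to $-\infty$ in probability.
So $B_j/B_{j_*}\to0$ for every $j\supsetneq j_*$.

Let $j\not\supset j_*$.
We have $2\kappa_i'(0)=-\log(1-c)+O(1/n)$.
By (\ref{closed}) and (\ref{Qdet}), w.h.p.,
\[
 \log\frac{B_\omega}{B_j}\ge\frac b2\Big\{\log\Big(1+\frac{\epsilon L}n\Big)-O_p\Big(\frac Rn\Big)\Big\}
 \ge\frac{bR}{2n}\Big\{\log\Big(1+\frac{\epsilon L}R\Big)-O_p(1)\Big\},
\]
where the second inequality uses concavity and $R\le n$.
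The right side tends to infinity in probability, and $B_\omega\le B_{j_*}$ w.h.p.
This proves posterior consistency.

Finally, suppose that $L/\sqrt p\to\infty$.
Choose $\tau\to\infty$ with $\tau\le\sqrt n$ and $\tau=o(L/\sqrt p)$, and set $b=\nu\tau/(\tau+\sqrt p)$.
Then $k\le b\le\nu-k$ for large $n$, and
\[
 R\le\frac{pb}{\nu-b}=\tau\sqrt p=o(L),\qquad\frac{pb^2}{n(\nu-b)}\ge\frac{(1-c)\tau^2}{\tau+1}\to\infty .
\]
Thus (\ref{bcond}) holds. \qed

\end{document}
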